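\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{\LARGE \bf Counting the Deadlocks of Safety-Critical Control\\ for Linear Systems with Ellipsoidal Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers based on Control Barrier Functions (CBFs) can trap a system at a deadlock, that is, an asymptotically stable equilibrium point on the boundary of the safe set. This letter asks how many deadlocks can coexist. We consider linear plants with $n\ge2$ states and $m$ inputs, a stabilizing linear nominal controller, a constant cost weight, and strictly feasible constraints from quadratic CBFs that describe ellipsoidal obstacles. For the safety filter with one obstacle, we find the exact maximum. It is zero if $m=1$. For $2\le m\le n$, it is $m$ if $n$ is odd and $m-1$ if $n$ is even. We then add a relaxed constraint from a quadratic Control Lyapunov Function (CLF) with a linear decay rate. For a fixed number $N$ of obstacles, the largest number of regular (nondegenerate) deadlocks then has order $m^{N+1}$, whereas it is $O(m^N)$ for the safety filter.
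\end{abstract}

\section{INTRODUCTION}

An autonomous system must reach its goal (liveness) without leaving a prescribed set of states (safety). Two controllers based on Quadratic Programs (QPs) are widely used for this purpose. The safety filter \cite{Wabersich} makes the smallest correction to a nominal input that satisfies the CBF constraints. The CLF-CBF controller \cite{Ames} encodes the goal in a further, relaxed constraint. Both can lose liveness by creating stable equilibrium points on the boundary of an obstacle \cite{RAT,Tan,Mestres}.

In \cite{RCA}, Reis, Carvalho and Aguiar write the two controllers as one QP and describe its boundary equilibrium points through a single vector field. That description applies to one point at a time. It does not say how many of these points can be stable together, or whether the answer is the same for the two controllers. The question is natural for linear plants and quadratic CLFs and CBFs, since the complexity of the problem is then fixed by the numbers of states, inputs and obstacles.

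The closest results are planar. In \cite{Chen}, a linear safety filter around an ellipse is shown to have one undesirable equilibrium point, a saddle, if there is one input. With two inputs it has up to three, and one can be stable. In \cite{Mestres}, the numbers of saddles and stable points are related for more general planar filters. In arbitrary dimension, \cite{RA} uses matrix pencils to find quadratic CLFs that cause no deadlock, \cite{Chen2} studies the dependence on the choice of CBF, and \cite{MMA,MMA2} analyze linear safety filters with affine CBFs. For the driftless, fully actuated CLF-CBF controller, a theorem of Mart\'inez \cite{Martinez} implies that one ellipsoid creates at most one deadlock (Remark~\ref{rem:driftless}). We know of no sharp count beyond the plane for linear systems with drift.

Working with the QP of \cite{RCA} under Assumption~\ref{as:main}, this letter proves the following.
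\begin{itemize}
\item A linear safety filter around one ellipsoid has at most $m$ deadlocks if $n$ is odd, at most $m-1$ if $n$ is even, and none if $m=1$ (Theorem~\ref{thm:upper}).
\item These bounds are attained for all $2\le m\le n$, with a ball as the obstacle and a Euclidean cost (Theorem~\ref{thm:sharp}).
\item With a quadratic CLF, a linear decay rate and a fixed number $N$ of ellipsoids, the largest number of regular deadlocks has order $m^{N+1}$ (Theorem~\ref{thm:clf}). One ellipsoid can thus create quadratically many deadlocks, even if the CLF is a Lyapunov function of the nominal system.
\end{itemize}
The main difficulty is to make many equilibrium points stable at once. We do this by encoding all their spectra in one symmetric polynomial in two variables, and designing that polynomial instead of the system.

\section{PRELIMINARIES}

{\it Notation}: $|\cdot|$ is the Euclidean norm, $e_1,e_2,\dots$ are the standard basis vectors, and $s^\perp$ is the hyperplane orthogonal to $s$. The range of a matrix $G$ is $\ran G$. A matrix or polynomial is Hurwitz if all its eigenvalues or roots have negative real part.

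\subsection{QP-Based Controllers for Linear Systems}

Consider the plant $\dot x=A_0x+Bu$, with $x\in\R^n$ and $u\in\R^m$, and the safe set $\mathcal C=\{x: h_i(x)\ge0,\ i=1,\dots,N\}$. The input is computed from the QP of \cite{RCA},
\begin{align}
\min_{u,\delta}\ &\tfrac12(u-u_{nom})\T H(u-u_{nom})+\tfrac12p\delta^2 \label{eq:QP}\\
\text{s.t. }&\nabla V\T(A_0x+Bu)\le-\gamma V+\delta,\nonumber\\
&\nabla h_i\T(A_0x+Bu)\ge-\alpha_i(h_i),\quad i=1,\dots,N,\nonumber
\end{align}
with a constant matrix $H\succ0$ and constants $p,\gamma>0$. We call \eqref{eq:QP} the \emph{safety filter} if $V=0$, and the \emph{CLF-CBF controller} if $V=\frac12x\T Px$ with $P\succ0$. We write $G=BH^{-1}B\T$.

\begin{assumption}\label{as:main}
{\bf(i)} $n\ge2$, $B$ has rank $m$, and $A_0x+Bu_{nom}(x)=Ax$ with $A$ Hurwitz.
{\bf(ii)} Each $h_i$ is a quadratic polynomial with positive definite Hessian, is negative somewhere, and has $h_i(0)>0$. Each $\alpha_i$ is a smooth extended class $\mathcal K_\infty$ function with $\alpha_i'(0)>0$.
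{\bf(iii)} At every $x\in\mathcal C$, some $u$ satisfies all CBF constraints strictly.
\end{assumption}

For $N=1$, part (iii) says that $h_1$ is a strict CBF, as in \cite{Mestres}. A feasibility test for one ellipsoid is given in \cite{MCMA}.

\subsection{Deadlocks}

Let $x_e\in\partial\mathcal C$ be an equilibrium point of the closed loop. Put $\mathcal A=\{i:h_i(x_e)=0\}$, and let $U$ have the columns $\nabla h_i$, $i\in\mathcal A$. With $v=u-u_{nom}$ and $\dot x=Ax+Bv$, the KKT conditions at $x_e$ read
\begin{equation}\label{eq:KKT}
\begin{aligned}
Hv&=B\T(-\lambda_0\nabla V+U\lambda),\\
\lambda_0&=p(\nabla V\T\dot x+\gamma V),\\
\nabla h_i\T\dot x&=-\alpha_i(h_i),\qquad i\in\mathcal A,
\end{aligned}
\end{equation}
with $\lambda\ge0$. Setting $\dot x=0$ gives the equilibrium condition of \cite[Thm.~2]{RCA}:
\[
f_{\mathcal A}(x,\lambda):=Ax-p\gamma VG\nabla V+GU\lambda=0.
\]
If $B\T U$ has full column rank at $x_e$, the linear equations \eqref{eq:KKT} determine $(v,\lambda_0,\lambda)$ as a smooth function of $x$ near $x_e$. If also $\lambda>0$ at $x_e$, this function solves \eqref{eq:QP} near $x_e$. Here we use that $\lambda_0=p\gamma V(x_e)>0$ whenever a CLF is present.

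\begin{definition}[Deadlock]
A \emph{deadlock} is an equilibrium point $x_e\in\partial\mathcal C$ that is asymptotically stable relative to $\mathcal C$. It is \emph{regular} if, at $x_e$, $B\T U$ has full column rank, $\lambda>0$, and the closed-loop Jacobian is Hurwitz.
\end{definition}

Regular deadlocks are exponentially stable and persist under small changes of the data. We use two classical results.

{\bf(T1)} If a zero of a smooth vector field $X$ is asymptotically stable, then its index as a zero of $-X$ is $+1$ \cite[Thm.~52.1]{KZ}.

{\bf(T2)} Consider $k+l$ polynomial equations on $\mathbb C^k\times\mathbb C^l$, the $i$-th having degrees at most $d_i$ and $d_i'$ in the two groups of variables. The number of nonsingular solutions is at most the coefficient of $t_1^kt_2^l$ in $\prod_i(d_it_1+d_i't_2)$ \cite{MS}.

\section{Closed-loop System Analysis}

\subsection{An Upper Bound for the Safety Filter}

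In this subsection and the next, $V=0$ and $N=1$. After a linear change of coordinates and a rescaling of $h$ and $\alpha$, we have $h=\frac12(|x-c|^2-1)$ with $|c|>1$. Put $s=x-c$ and $b=Ac$, so that the closed loop is $\dot s=As+b+\lambda Gs$. Assumption~\ref{as:main}(iii) at the points $s=\pm\sigma$ gives
\begin{equation}\label{eq:feas}
|\sigma\T b|<\sigma\T A\sigma\quad\text{for all unit }\sigma\in\ker G.
\end{equation}

The next definition applies to any triple $(A,b,G)$ with $G\succeq0$, in any dimension.

\begin{definition}[Rest Points and Sinks]
On the part of the unit sphere where $Gs\ne0$, define the tangent vector field
\[
X(s)=\Pi_s(As+b),\qquad \Pi_s=I-\frac{Gss\T}{s\T Gs}.
\]
Its zeros are the \emph{rest points}. Each has a unique \emph{multiplier} $\lambda\in\R$ with $(A+\lambda G)s+b=0$. At a rest point put $J=A+\lambda G$ and $Z=\Pi_sJ|_{s^\perp}$. The rest point is a \emph{sink} if $Z$ is Hurwitz, a condition that is void in dimension one.
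\end{definition}

\begin{lemma}\label{lem:basic}
At a rest point, $Z$ is the linearization of $X$, and
\begin{equation}\label{eq:char}
\det(zI-Z)=\det(zI-J)\,\frac{s\T(zI-J)^{-1}Gs}{s\T Gs}.
\end{equation}
For the triple of a safety filter, every deadlock is an asymptotically stable zero of $X$ with $\lambda>0$, and every sink with $\lambda>0$ is a regular deadlock.
\end{lemma}

\begin{proof}
Write $X=As+b+\lambda(s)Gs$. At a zero, the derivative of $X$ along $y\in s^\perp$ is $Jy$ plus a multiple of $Gs$. It lies in $s^\perp$, so it equals $\Pi_sJy$. Since $\ran(\Pi_sJ)\subset s^\perp$, we have $z\det(zI-Z)=\det(zI-\Pi_sJ)$. The matrix $\Pi_sJ$ is a rank-one update of $J$, so the matrix determinant lemma and $I+J(zI-J)^{-1}=z(zI-J)^{-1}$ give \eqref{eq:char}.

At a boundary equilibrium point, $\lambda Gs=-Ax\neq0$. These points are therefore the rest points with $\lambda>0$. Near such a point $\dot h=-\alpha(h)$, so the sphere is locally invariant and carries the flow of $X$. The closed-loop eigenvalues are $-\alpha'(0)$ and those of $Z$.
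\end{proof}

Define
\[
D(n,m)=\begin{cases}m,&n\text{ odd},\\ m-1,&n\text{ even}.\end{cases}
\]
As in \cite{RA,Chen} and in trust-region theory \cite{Martinez}, we parametrize the candidate equilibrium points by their multiplier.

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumption~\ref{as:main}, the safety filter with one obstacle has at most $D(n,m)$ deadlocks. If $m=1$, every boundary equilibrium point is unstable.
\end{theorem}

\begin{proof}
Choose orthonormal coordinates with $G=\diag(G_1,0)$, where $G_1\succ0$ is $m\times m$. Partition $A$, $b$ and $s$ accordingly. By \eqref{eq:feas}, $A_{22}+A_{22}\T\succ0$, and hence $\det A_{22}>0$. If $m=n$, this block is empty and its determinant is $1$.

{\bf Case 1: $m=1$.} At a rest point, $s_1\ne0$, $\Pi_s=I-e_1s\T/s_1$ and $\Pi_sG=0$. Using $A_{21}s_1+A_{22}s_2+b_2=0$, we obtain
\[
\tr Z=\tr(\Pi_sA)=\tr A_{22}+\frac{s_2\T(A_{22}s_2+b_2)}{s_1^2}.
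\]
Write $s_2=\rho\sigma$ with $|\sigma|=1$ and $0\le\rho<1$, and put $a=\sigma\T A_{22}\sigma$. Then $0<a\le\tr A_{22}$, and \eqref{eq:feas} gives
\[
\tr Z\ge a+a\frac{\rho^2-\rho}{1-\rho^2}=\frac{a}{1+\rho}>0.
\]
The point is therefore unstable.

{\bf Case 2: $m\ge2$.} Put $d(\lambda)=\det(-A-\lambda G)$ and $s(\lambda)=-(A+\lambda G)^{-1}b$. Dividing the first block row of $A+\lambda G$ by $\lambda$ shows that, as $\lambda\to\pm\infty$,
\begin{equation}\label{eq:limits}
\begin{aligned}
\lambda^{-m}d(\lambda)&\to(-1)^n\det G_1\det A_{22},\\
s(\lambda)&\to s_\infty=(0,-A_{22}^{-1}b_2).
\end{aligned}
\end{equation}
Since $s_\infty\in\ker G$ and $s_\infty\T(As_\infty+b)=0$, \eqref{eq:feas} forces $|s_\infty|<1$. Also $|s(0)|=|c|>1$.

Suppose first that $b$ is generic, in the following sense:
\begin{enumerate}
\item[(a)] $b\notin\ran(A+\lambda G)$ at each real zero of $d$;
\item[(b)] $1$ is a regular value of $|s(\lambda)|^2$.
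\end{enumerate}
By (a), $|s(\lambda)|\to\infty$ at each real zero of $d$, and every rest point has the form $s(\lambda)$. The solutions of $|s(\lambda)|=1$ are roots of the polynomial $d^2(1-|s|^2)$, which has degree $2m$ by \eqref{eq:limits}. Because $|s_\infty|<1<|s(0)|$, the number of positive solutions is odd. Call them $\lambda_1<\dots<\lambda_{2k-1}$, where $k\le m$. For $\lambda>0$, we have $|s(\lambda)|<1$ exactly on
\[
(\lambda_1,\lambda_2),\ \dots,\ (\lambda_{2k-3},\lambda_{2k-2}),\ (\lambda_{2k-1},\infty),
\]
and $d$ does not vanish on the closure of any of these intervals. Since $s'=-J^{-1}Gs$, formula \eqref{eq:char} at $z=0$ reads
\[
\det(-Z)=\frac{d(\lambda)}{2\,s\T Gs}\,\frac{\mathrm d}{\mathrm d\lambda}|s(\lambda)|^2 .
\]
Hence $\det(-Z)$ has opposite signs at the two ends of each bounded interval. At $\lambda_{2k-1}$ its sign is $(-1)^{n+1}$, by \eqref{eq:limits}. So all rest points with $\lambda>0$ are nondegenerate, and at most $D(n,m)$ of them have $\det(-Z)>0$.

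Now let $b$ be arbitrary, and take any finite set of deadlocks. By Lemma~\ref{lem:basic} and (T1), each is an isolated zero of $-X$ of index $+1$, with $\lambda>0$. An arbitrarily small change of $b$ achieves (a), and a further small rescaling achieves (b). These changes preserve \eqref{eq:feas} and $|A^{-1}b|>1$. By invariance of the degree, each chosen deadlock leaves a nearby rest point with $\lambda>0$ and $\det(-Z)>0$. The set thus has at most $D(n,m)$ elements.
\end{proof}

\subsection{Sharpness of the Bound}

We begin with $G=I$. The following object records the spectra of all rest points at once.

\begin{definition}[Kernels]
A \emph{kernel of order $k$} is a real polynomial $K(\theta,w)=\sum_{i,j=0}^kK_{ij}\theta^iw^j$ with $K_{ij}=K_{ji}$. It is \emph{positive definite} if the matrix $(K_{ij})$ is. It is \emph{Lorentzian} if this matrix has one positive and $k$ negative eigenvalues. A real number $\theta$ is a \emph{dominant root} if $K(\theta,\cdot)$ has degree $k$, has a simple root at $\theta$, and has all its other roots in $\{\operatorname{Re}w<\theta\}$.
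\end{definition}

By symmetry,
\begin{equation}\label{eq:slope}
\tfrac{\mathrm d}{\mathrm d\theta}K(\theta,\theta)=2\,\partial_wK(\theta,\theta).
\end{equation}
Dominant roots are thus simple roots of $K(\theta,\theta)$, and they persist under small changes of $K$.

\begin{lemma}[Realization]\label{lem:real}
Let $K$ be a Lorentzian kernel of order $k$ with $D$ dominant roots. Suppose that $K(\theta,\theta)$ has degree $2k-1$ and a negative leading coefficient. Then there are a Hurwitz $A\in\R^{k\times k}$ and $b\in\R^k$, with $|A^{-1}b|>1$, such that $(A,b,I)$ has at least $D+1$ sinks, at least $D$ of them with $\lambda>0$.
\end{lemma}

\begin{proof}
The hypothesis on $K(\theta,\theta)$ means that $K_{kk}=0$ and $K_{k,k-1}<0$. For small $\tau>0$, the kernel $K^\tau=K+\tau\theta^kw^k$ is Lorentzian and has $D$ dominant roots that stay bounded as $\tau\to0$. In addition, $K^\tau(\theta,\theta)$ has a real root $\theta_*\to+\infty$. The polynomial $\theta_*^{-k}K^\tau(\theta_*,w)$ tends to $\sum_jK_{kj}w^j$, which has degree $k-1$. It therefore has $k-1$ bounded roots besides $\theta_*$, so $\theta_*$ is dominant too. In the same way,
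\[
\pi_0(w)=\tau^{-1/2}\textstyle\sum_jK^\tau_{kj}w^j
\]
has $k-1$ bounded roots and one real root $w_*\to+\infty$. Fix $\tau$ so small that $w_*$ exceeds the $D$ bounded dominant roots and the real parts of the other roots of $\pi_0$.

The Schur complement of the entry $K^\tau_{kk}=\tau$ is negative definite. Hence
\[
K^\tau(\theta,w)=\pi_0(\theta)\pi_0(w)-\pi(\theta)\T\pi(w),
\]
where $\pi(w)=T(1,w,\dots,w^{k-1})\T$ with $T$ invertible. Conjugating the companion realization of $\pi_0$ by $T$ gives $(F,b)$ such that $\det(wI-F)=\tau^{-1/2}\pi_0(w)$ and
\[
\hat s(w):=(wI-F)^{-1}b=\pi(w)/\pi_0(w).
\]
Since $\pi$ never vanishes, we can choose $\mu>w_*$ so close to $w_*$ that $|\hat s(\mu)|>1$. Then $A=F-\mu I$ is Hurwitz and $|A^{-1}b|>1$.

Let $\theta$ be a dominant root of $K^\tau$. Then $\pi_0(\theta)^2=|\pi(\theta)|^2>0$, so $s=\hat s(\theta)$ is a unit vector. It is a rest point of $(A,b,I)$ with $\lambda=\mu-\theta$ and $J=F-\theta I$. By \eqref{eq:char} and the resolvent identity,
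\[
\det\big((w-\theta)I-Z\big)=\det(wI-F)\,\frac{1-\hat s(\theta)\T\hat s(w)}{w-\theta}.
\]
The right side is a nonzero multiple of $K^\tau(\theta,w)/(w-\theta)$, so $Z$ is Hurwitz. Distinct roots give distinct multipliers and hence distinct sinks. The $D$ bounded roots give $\lambda>0$.
\end{proof}

\begin{proposition}\label{prop:sphere}
For each $k\ge1$, there are a Hurwitz $A\in\R^{k\times k}$ and $b\in\R^k$, with $|A^{-1}b|>1$, such that $(A,b,I)$ has at least $2\lceil k/2\rceil$ sinks, at least $2\lceil k/2\rceil-1$ of them with $\lambda>0$.
\end{proposition}

\begin{proof}
For $k=1$, take $A=-1$ and $b=-2$. For $k\ge2$, we construct a kernel as in Lemma~\ref{lem:real} with $2\lceil k/2\rceil-1$ dominant roots. Put $\ell=\lfloor k/2\rfloor$ and
\[
q(w)=(1+w+w^2)^{\ell-1},\qquad \phi(\theta)=\prod_{j=1}^{4\ell-1}\Big(1-\frac\theta j\Big).
\]
The roots of $q$ are nonreal and have real part $-\frac12$. The leading coefficient of $\phi$ is negative, and $\phi'(j)>0$ at the $2\ell-1$ even roots $j$.

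For large $\Gamma>0$, the polynomial $q^2(2+\Gamma\theta^4)-\phi$ of degree $4\ell$ is positive on $\R$. Indeed, $2q^2-\phi>0$ near $0$, and $\phi/(q^2\theta^4)$ is bounded elsewhere. After subtracting a small positive multiple of $\sum_{j=0}^{2\ell}\theta^{2j}$, it is still nonnegative and hence a sum of squares. So there is a positive definite kernel $\Sigma$ of order $2\ell$ with
\[
\Sigma(\theta,\theta)=q(\theta)^2(2+\Gamma\theta^4)-\phi(\theta).
\]
In particular, $\Sigma(0,0)=1$. Below, $\eps>0$ is small, and limits are taken coefficientwise as $\eps\to0$.

{\bf Case 1: $k=2\ell$.} Define
\begin{align*}
\kappa_\eps&=(w-\theta)^2+\eps(2+\Gamma\theta^2w^2),\\
K&=q(\theta)q(w)\kappa_\eps-\eps\Sigma .
\end{align*}
Then $K(\theta,\theta)=\eps\phi(\theta)$, which has the required degree and leading sign. The matrix of $(w-\theta)^2$ has eigenvalues $1,-1,-2$, so $\kappa_\eps$ is Lorentzian of order $2$. The matrix of $K$ therefore has the form $ll\T-S$ with $S\succ0$, and has at least $k$ negative eigenvalues. As $K(0,0)>0$, $K$ is Lorentzian.

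Let $j$ be an even root of $\phi$, and write $K(j,w)=(w-j)\psi(w)$. Then $\psi\to q(j)q(w)(w-j)$. Thus $\psi$ has $k-2$ roots near those of $q$ and one real root near $j$, and it is increasing on a fixed neighborhood of $j$. By \eqref{eq:slope}, $\psi(j)=\eps\phi'(j)/2>0$, so this last root lies to the left of $j$. Hence $j$ is dominant, and we have $k-1$ dominant roots.

{\bf Case 2: $k=2\ell+1$.} Consider the kernel of order $3$
\[
\kappa=(w-\theta)^2\big(\theta w+a(\theta+w)-1\big)+2\theta w-1.
\]
For $a=0$, its matrix splits over the indices $\{0,2\}$ and $\{1,3\}$ into
\[
\begin{bmatrix}-1&-1\\-1&-2\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}4&1\\1&0\end{bmatrix},
\]
so it is Lorentzian. Fix $a\in(0,1)$ small enough that this remains true, and define
\begin{align*}
\kappa_\eps&=\eps^4\kappa(\theta/\eps,w/\eps)+\Gamma\eps^2\theta^3w^3,\\
K&=q(\theta)q(w)\kappa_\eps-\eps^2\theta w\,\Sigma .
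\end{align*}
Then $K$ has order $k$, and
\begin{equation}\label{eq:diag}
K(\theta,\theta)=\eps^2\big(\theta^2\phi(\theta)-\eps^2q(\theta)^2\big)
\end{equation}
has the required degree and leading sign.

Since $\eps^{-4}\kappa_\eps(\eps\theta,\eps w)\to\kappa$, the kernel $\kappa_\eps$ is Lorentzian. The matrix of $K$ is therefore $ll\T-S_1-S_2$, where $S_1\succeq0$ and $S_2=\eps^2\diag(0,(\Sigma_{ij}))$. From $K_{00}=-\eps^4$ we get $(S_1)_{00}>0$, so $S_1+S_2\succ0$. As $K(\frac12,\frac12)>0$, $K$ is Lorentzian.

Near each even root $j$ of $\phi$, \eqref{eq:diag} has a root $\theta_j$ with positive slope, and $K(\theta_j,w)\to jq(j)\,wq(w)(w-j)^2$. The argument of Case~1 shows that these $k-2$ roots are dominant.

Two more lie near zero. We have $\eps^{-4}K(\eps\theta,\eps w)\to\hat\kappa:=\kappa-\theta w$, and $\hat\kappa(\theta,\theta)=\theta^2-1$. So \eqref{eq:diag} has real roots $\theta_\pm=\eps(\pm1+o(1))$. Direct substitution gives
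\[
\hat\kappa(\pm1,\pm1+z)=\pm z\big((1\pm a)z^2+2az+1\big),
\]
and both quadratic factors are Hurwitz. Hence $K(\theta_\pm,\cdot)$ has a simple root at $\theta_\pm$, and two more roots of size $O(\eps)$ with real part less than $\theta_\pm$. Finally,
\[
\eps^{-1}K(\theta_\pm,w)\to(a\pm1)w^3q(w),
\]
so the remaining $k-3$ roots tend to those of $q$. Thus $\theta_\pm$ are dominant, and we have $k$ dominant roots in all.
\end{proof}

To add unactuated states, we use the matrix
\begin{equation}\label{eq:L}
L_t=\begin{bmatrix}t-4&-2\\2&1\end{bmatrix},\qquad L_t^{-1}e_1=\frac1t\begin{bmatrix}1\\-2\end{bmatrix}.
\end{equation}
It has trace $t-3$ and determinant $t$, so it is Hurwitz exactly for $0<t<3$. For small $t$, a small change of $b$ in this block moves the obstacle far from the goal.

\begin{theorem}[Exact Maximum]\label{thm:sharp}
For all $2\le m\le n$, there is a safety filter satisfying Assumption~\ref{as:main}, with $H=I_m$ and one unit ball as obstacle, that has exactly $D(n,m)$ deadlocks. They are all regular, for every $\alpha$ allowed by Assumption~\ref{as:main}(ii).
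\end{theorem}

\begin{proof}
Call $(A,b,G)$ \emph{admissible} if $G=\diag(I_m,0)$, $A$ is Hurwitz, $|A^{-1}b|>1$, $b\in\ran G$, and $\sigma\T A\sigma>0$ for all nonzero $\sigma\in\ker G$. Such a triple comes from the filter with $B=[I_m\ 0]\T$, $H=I_m$ and $c=A^{-1}b$. This filter satisfies Assumption~\ref{as:main}(iii) for every $\alpha$, because $\dot h=s\T As>0$ at the points of $\mathcal C$ where $B\T s=0$. By Lemma~\ref{lem:basic} and Theorem~\ref{thm:upper}, it suffices to find an admissible triple with $D(n,m)$ sinks having $\lambda>0$.

{\bf Case 1: $n=m$.} Apply Proposition~\ref{prop:sphere} with $k=m$.

{\bf Case 2: $n=m+1$.} Let $(A_1,b_1)$ be given by Proposition~\ref{prop:sphere} with $k=m-1$. It has $2\lceil(m-1)/2\rceil=D(n,m)$ sinks, with multipliers of either sign. Subtract a large multiple of $I$ from $A_1$, and then multiply $(A_1,b_1)$ by a small positive number. This keeps the sinks, keeps $A_1$ Hurwitz, and moves their multipliers into $(0,3)$. Put
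\[
A=\diag(A_1,L_t),\quad b=(b_1,\sqrt t\,e_1),\quad G=\diag(I_m,0).
\]
At $t=0$, each sink $s$ of $(A_1,b_1,I)$, with linearization $Z_1$ and multiplier $\lambda$, gives a rest point $(s,0)$ with $Z=\diag(Z_1,L_\lambda)$. This is a sink, and it persists for small $t>0$. For such $t$, $A$ is Hurwitz and $|A^{-1}b|\ge\sqrt{5/t}>1$ by \eqref{eq:L}. Since $e_n\T Ae_n=1$ and $e_n\T b=0$, the triple is admissible.

{\bf Case 3: from $n$ to $n+2$.} Let $(A,b,G)$ be admissible, with sinks $s_j$ having positive multipliers and linearizations $Z_j$. Since $m\ge2$, there is a unit vector $g\in\ran G$ that is parallel to no $Gs_j$. Then
\[
g\T\Pi_{s_j}g=1-(g\T Gs_j)^2/|Gs_j|^2>0.
\]
Define $T_j(z)=g\T(zI-Z_j)^{-1}\Pi_{s_j}g$ for $j\ge1$, and $T_0(z)=g\T(zI-A)^{-1}g$. Each $zT_j(z)$ has a positive limit at infinity. We can thus fix $\omega>0$ with $\operatorname{Im}T_j(i\omega)<0$ for all $j\ge0$. Append an unactuated oscillator $\xi\in\R^2$:
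\[
\tilde A=\begin{bmatrix}A&ge_1\T\\ \eps e_2g\T&W+\eps^2I\end{bmatrix},\qquad W=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix},
\]
with $\tilde b=(b,0)$ and $\tilde G=\diag(G,0)$.

At $\eps=0$, the point $(s_j,0)$ is a rest point whose linearization is block triangular, with invertible diagonal blocks $Z_j$ and $W$. It therefore persists and moves by $O(\eps)$. Use the coordinates $(y,\xi)\in s_j^\perp\times\R^2$ on the sphere, where $s=y+(1-|y|^2-|\xi|^2)^{1/2}s_j$. Since $\dot\xi=(W+\eps^2I)\xi+\eps e_2g\T s$ exactly, the linearization at the moved point is
\[
\begin{bmatrix}Z_j+O(\eps)&\Pi_{s_j}ge_1\T+O(\eps)\\ \eps e_2g\T+O(\eps^2)&W+O(\eps^2)\end{bmatrix}.
\]
By a Schur complement, its eigenvalues near $\pm i\omega$ solve $z^2+\omega^2-\eps\omega T_j(z)+O(\eps^2)=0$. Their real part is $\frac\eps2\operatorname{Im}T_j(i\omega)+O(\eps^2)$, which is negative for small $\eps>0$. The other eigenvalues are close to those of $Z_j$. So all the moved points are sinks with $\lambda>0$.

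The same computation with $T_0$ shows that $\tilde A$ is Hurwitz. Also $\tilde A^{-1}\tilde b\to(A^{-1}b,0)$. Since $g\perp\ker G$, the quadratic form of $\tilde A$ on $\ker\tilde G$ is $\sigma\T A\sigma+\eps^2|\xi|^2$. The new triple is therefore admissible. As $D(n+2,m)=D(n,m)$, induction completes the proof.
\end{proof}

\subsection{The Effect of the CLF}

We return to general $N$. The CLF enters $f_{\mathcal A}$ through the state-dependent multiplier $p\gamma V$, which acts like the multiplier of one more obstacle. With $N$ barriers and a CLF, we can therefore hold the state near a product of $N+1$ spheres and place the flow of Proposition~\ref{prop:sphere} on each factor. The last step is a standard perturbation of an attracting manifold of equilibrium points.

\begin{proposition}\label{prop:product}
Let $N\ge1$, $k_0,\dots,k_N\ge1$ and $n=m=2+\sum_jk_j$. Fix $p,\gamma>0$ and the $\alpha_i$. There is a CLF-CBF controller with $N$ obstacles, $B=H=I$ and $u_{nom}=0$ that satisfies Assumption~\ref{as:main} and $A\T P+PA\prec0$, and has at least $\prod_j2\lceil k_j/2\rceil$ regular deadlocks. Its obstacles are concentric, and the $h_i$ have diagonal Hessians.
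\end{proposition}

\begin{proof}
Write $x=(y,z)$, where $y=(y_0,\dots,y_N)$, $y_j\in\R^{k_j}$ and $z\in\R^2$. For small $t>0$, let $P_t\succ0$ solve $L_t\T P_t+P_tL_t=-I$, and put $\zeta=z-\sqrt t\,L_t^{-1}e_1$. Let $Q=\diag(1,\frac14)$, and define $\beta>0$ by $p\gamma\beta^2(N+1)=2$. For $\nu>0$, set
\begin{align*}
A&=\diag(a_0I,\dots,a_NI,L_t),\\
V&=\tfrac\beta2|y|^2+\tfrac\nu2z\T P_tz,\\
h_i&=\tfrac12\big(|y|^2+|y_i|^2-N-2\big)+\tfrac1{4N}\zeta\T Q\zeta ,
\end{align*}
where $a_0=1-2N$, and $a_i=-1-2N$ for $i=1,\dots,N$. Then $A\T P+PA\prec0$. By \eqref{eq:L}, $h_i(0)>0$ for small $t$. The obstacles are concentric, and moving away from their center increases every $h_i$. So Assumption~\ref{as:main} holds.

{\bf Step 1: all $k_j=1$.} In the coordinates $(y,\zeta)$, the drift of $\zeta$ is $L_t\zeta+\sqrt t\,e_1$. The coefficients of \eqref{eq:KKT} thus have a limit as first $\nu\to0$ and then $t\to0$. Consider this limit with $\mathcal A=\{1,\dots,N\}$. At $y=(1,\dots,1)$, $\zeta=0$ we have $p\gamma V\beta=1$, and this point is an equilibrium point with all $\lambda_i=2$. The gradients $\nabla h_i$ are independent there. Their orthogonal complement is spanned by the $\zeta$-plane and by the vector $\bar y=(N+1,-1,\dots,-1)$ of the $y$-space, and $\nabla V\T\bar y=\beta$.

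Eliminating $\lambda_0$ from \eqref{eq:KKT} gives
\[
(I+p\nabla V\nabla V\T)\,\dot x=f_{\mathcal A}(x,\lambda).
\]
At our point, $\nabla V$ and the $\nabla h_i$ have no $\zeta$-component, and
\[
\partial_xf_{\mathcal A}=\diag\big(-p\gamma\nabla_yV\nabla_yV\T,\ L_0+Q\big).
\]
The closed-loop eigenvalues are therefore the $-\alpha_i'(0)$, the number $-p\gamma\beta^2/(|\bar y|^2+p\beta^2)$, and the eigenvalues of $L_0+Q$. This last matrix has trace $-\frac74$ and determinant $\frac14$, so the Jacobian is Hurwitz.

Fix $t$, and then $\nu$, so small that the equilibrium point persists. It is now a regular deadlock $\varrho_*=(\rho_0,\dots,\rho_N,z_*)$ with $\rho_j>0$ and $z_*\ne0$. Denote the closed-loop vector field near $\varrho_*$ by $\Phi$.

{\bf Step 2: general $k_j$.} Let $(F_j,b_j)$ be the pair from Proposition~\ref{prop:sphere} in dimension $k_j$. Perturb $A$ by adding the linear term
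\[
\eps\big(F_jy_j+\rho_jb_j\,z_*\T z/|z_*|^2\big)
\]
to the drift of each $y_j$. For small $\eps>0$, Assumption~\ref{as:main} and $A\T P+PA\prec0$ still hold.

Use the coordinates $\varrho=(|y_0|,\dots,|y_N|,z)$ and $s_j=y_j/|y_j|$. Apart from the added term, all terms of $\dot y_j$ are parallel to $y_j$. Hence, for $\varrho$ near $\varrho_*$, \eqref{eq:KKT} gives
\begin{align*}
\dot\varrho&=\Phi(\varrho)+\eps\Psi(\varrho,s),\\
\dot s_j&=\eps(I-s_js_j\T)\big(F_js_j+\chi_j(\varrho)b_j\big),
\end{align*}
where $\Psi$ and $\chi_j$ are smooth and $\chi_j(\varrho_*)=1$.

Choose one sink of each $(F_j,b_j,I)$, and let $Z$ be the direct sum of their linearizations. After dividing the second equation by $\eps$, the implicit function theorem gives an equilibrium point within $O(\eps)$ of $\varrho_*$ and the chosen sinks. Its Jacobian is
\[
\begin{bmatrix}\Phi'(\varrho_*)+O(\eps)&O(\eps)\\O(\eps)&\eps Z+O(\eps^2)\end{bmatrix}.
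\]
For small $\eps$, the direct sum of Lyapunov matrices for $\Phi'(\varrho_*)$ and $Z$ is a Lyapunov matrix for this Jacobian. The gradients remain independent and the multipliers remain positive. Each choice of sinks thus gives a different regular deadlock.
\end{proof}

The upper bounds below are B\'ezout counts, of the kind used for quadratically constrained optimization in \cite{NR}.

\begin{theorem}[Growth with a CLF]\label{thm:clf}
Let Assumption~\ref{as:main} hold, with $N\ge1$ obstacles.\\
{\bf(i)} The number of regular deadlocks of the safety filter is at most $\sum_{r=1}^N2^r\binom Nr\binom mr$.\\
{\bf(ii)} The number of regular deadlocks of the CLF-CBF controller is at most
\[
\sum_{r=1}^N2^r\binom Nr\left[2\binom m{r+1}+\binom mr\right].
\]
{\bf(iii)} For all $n\ge m\ge N+4$ and all $p,\gamma>0$, some CLF-CBF controller with $u_{nom}=0$ and $A\T P+PA\prec0$ has at least $\lfloor(m-3)/(N+1)\rfloor^{N+1}$ regular deadlocks.
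\end{theorem}

\begin{proof}
Fix an active set $\mathcal A$ of size $r$. An equilibrium point satisfies $x=-A^{-1}Bv$. With this substitution, $(v,\lambda_0,\lambda)$ solves
\begin{gather*}
Hv=B\T(-\lambda_0\nabla V+U\lambda),\\
\lambda_0=p\gamma V,\qquad h_i=0\quad(i\in\mathcal A).
\end{gather*}
A regular deadlock gives a nonsingular solution. Indeed, a null vector of the linearized system solves the linearization of \eqref{eq:KKT} with no variation of $\dot x$. The corresponding variation of $x$ lies in the kernel of the closed-loop Jacobian, so it is zero. Since \eqref{eq:KKT} is a nonsingular linear system for $(v,\lambda_0,\lambda)$, the null vector is zero.

By (T2), the number of such solutions is at most the coefficient of $t_1^mt_2^{r+1}$ in $(t_1+t_2)^m(2t_1+t_2)(2t_1)^r$. Summing over $\mathcal A$ proves (ii). For the safety filter, $\lambda_0$ and its equation are absent, and the coefficient of $t_1^mt_2^r$ in $(t_1+t_2)^m(2t_1)^r$ gives (i).

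If $n=m$, (iii) follows from Proposition~\ref{prop:product} with the $k_j$ as equal as possible. If $n>m$, apply that proposition in dimension $m-1$ and append
\[
\dot\xi=S\xi+\eta e_1u_m,\qquad\xi\in\R^{n-m+1}.
\]
Here $S=\Omega-e_1e_1\T+\eta_0I$, where $\Omega$ is skew-symmetric and tridiagonal with nonzero superdiagonal entries. Since $(\Omega,e_1\T)$ is observable, $\Omega-e_1e_1\T$ is Hurwitz. We fix $\eta_0>0$ so small that $S$ is Hurwitz too. Add $\frac12|\xi|^2$ to each $h_i$, and add a strict quadratic Lyapunov function of $S$ to $V$. The old deadlocks remain equilibrium points at $\xi=0$, and their Jacobians gain the diagonal block $S+O(\eta^2)$. They are thus regular deadlocks for small $\eta>0$.

It remains to check Assumption~\ref{as:main}(iii). Let $c$ be the common center of the obstacles, and let $x\in\mathcal C$. If $B\T(x-c)\neq0$, a large positive multiple of this vector is an input that makes all $\dot h_i>0$, because $BB\T$ and the Hessians are diagonal. Otherwise $x-c=(0,\xi)$ with $0\ne\xi\perp e_1$, and $\dot h_i=\eta_0|\xi|^2>0$.
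\end{proof}

For fixed $N$, the largest number of regular deadlocks of the CLF-CBF controller thus has order $m^{N+1}$, uniformly in $n\ge m$. For one obstacle and $m\ge5$, it lies between $\lfloor(m-3)/2\rfloor^2$ and $2m^2$. We have not determined its exact value. The two controllers already differ for $n=m=4$: Proposition~\ref{prop:product} gives four deadlocks on one ellipsoid, while Theorem~\ref{thm:upper} allows a safety filter only three.

\begin{remark}\label{rem:driftless}
The drift is essential to this growth. Take instead $A_0=0$, $u_{nom}=0$, $B$ invertible and $N=1$. Then $(u,\delta)=(0,\gamma V)$ is feasible on $\mathcal C$, so the optimal slack is at most $\gamma V$ and $\dot V\le0$. A deadlock is therefore a local minimizer of $V$ on the ellipsoid $\{h=0\}$. It is not a global one: $\nabla h$ is a positive multiple of $\nabla V$ there, so the segment to the origin crosses the obstacle. A quadratic function on a sphere has at most one local minimizer that is not global \cite{Martinez}, so there is at most one deadlock.
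\end{remark}

We close with a small instance of Theorem~\ref{thm:sharp} that can be checked by hand. Let $H=I_2$, let the obstacle be the unit ball centered at $c=(0,1,-2)$, and take
\[
A=\begin{bmatrix}-1&0&0\\0&-\frac{15}4&-2\\0&2&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix}.
\]
Here $A=\diag(-1,L_{1/4})$ and $b=(0,\frac14,0)$, so the triple is admissible. The points $x_\pm=(\pm2/\sqrt5,\,4/5,\,-8/5)$ are boundary equilibrium points with $\lambda=1$. At both, \eqref{eq:char} gives
\[
21\det(zI-Z)=21z^2+30z+25.
\]
They are therefore deadlocks, and by Theorem~\ref{thm:upper} there are no others.

This example also explains why we have worked with spectra. The vector $y=(\mp1/\sqrt5,0,1)$ is tangent to the obstacle at $x_\pm$ and satisfies $y\T(\partial_xf_{\mathcal A})y=1>0$. The criterion of \cite[Thm.~3]{RCA}, as stated in the version of March 2025, would then classify these exponentially stable points as unstable. That criterion needs a further hypothesis when $\partial_xf_{\mathcal A}$ is not symmetric, and none of our proofs uses it.

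\end{document}
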